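# CodedSeedAgg: the Exact Computation–Communication Tradeoff of One-Shot Secure Aggregation in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Secure aggregation lets a federated learning (FL) server add up model updates without seeing any one of them. LightSecAgg does this asynchronously, with one round of recovery, by replacing pseudorandom seeds with coded masks. Each user then sends more mask data than model data. We determine exactly how much of this traffic pseudorandomness can remove.

Consider a large user population and $N$ helpers, of which any $T$ may collude and any $D$ may drop. We characterize all achievable combinations of traffic to the server, traffic to the helpers, user work and helper work. The region is spanned by $2D+3$ explicit points, attained by a new protocol, CodedSeedAgg. The converse covers nonlinear, adaptive protocols with a trusted setup in the random oracle model.

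With work $Q$ per input bit and constant fractions of colluders and dropouts, the optimal excess upload is $\Theta(Q^{-\alpha})$ for an explicit $\alpha$. Zero excess requires work exponential in $N$. At $T=N/2$ and $D=N/2-1$, polynomial work saves at most a logarithmic factor over LightSecAgg.

## 1 Introduction

In FL, users train on their own data and a server combines their updates. Secure aggregation hides the individual updates while tolerating devices that disconnect. The task is harder in buffered asynchronous FL (Nguyen et al., 2022), where a user cannot know whose updates will be added to its own.

Two designs dominate. SecAgg (Bonawitz et al., 2017) and SecAgg+ (Bell et al., 2020) expand short seeds with a pseudorandom generator (PRG). They upload little more than the model, but their masks are made for a known cohort. LightSecAgg (So et al., 2022) distributes coded pieces of a full-length mask. It recovers the aggregate of any buffer in one shot, but the pieces are long, and its authors report a marked slowdown near the largest tolerable dropout rate. This leaves a basic question. Can a protocol keep the asynchronous one-shot recovery of LightSecAgg and the short messages of SecAgg, and at what computational price?

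**Contributions.** We answer this question exactly for protocols that use symmetric cryptography as a black box (Theorem 1).

In CodedSeedAgg, a user shares one seed with each group of $g$ helpers. It then transmits just enough redundancy to replace the groups that drop entirely. As $g$ grows, these groups become rare much faster than the groups containing no colluder. For $N=200$, $T=100$ and $D=20$, LightSecAgg sends 3.5 times the model size. Groups of two reduce this to 1.04, using 4.2 pseudorandom bits per model bit.

The converse shows that no protocol improves on mixtures of these schemes. Its main step turns an arbitrary oracle protocol into an information-theoretic one with nearly independent groupwise keys. Recording who repeats an oracle call takes far fewer bits than the answer contains, so we can condition on the whole pattern of repeated calls.

We also obtain nearly optimal upload and reply lengths together, with constant work (Theorem 2). Finally, we extend the converse to the case where the users are their own helpers (Theorem 3).

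**Related works.** Zhao & Sun (2022) found the optimal online communication when a dealer supplies long keys. Wan et al. (2022) restricted these to independent groupwise keys. Yi et al. (2026) and Zhu et al. (2026) also account for distributing the keys. These converses assume information-theoretic privacy, so they do not constrain protocols that use a PRG. In our converse, groupwise keys are derived rather than assumed.

FastSecAgg (Kadhe et al., 2020) and DisAgg (Mehmood et al., 2026) secret-share the update itself. OPA (Karthikeyan & Polychroniadou, 2024) and Bitzer et al. (2026) shorten the shares using key-homomorphic primitives, which lie outside our model.

The ends of our family are known in substance. The case $g=0$ is ramp secret sharing. The case $g=1$ corresponds to the standard derivation of shares from seeds; see also Chou (2022). The case $g=D+1$ uses the seeds of pseudorandom secret sharing (Gilboa & Ishai, 1999; Cramer et al., 2005; Benhamouda et al., 2021). To our knowledge, the intermediate tradeoff and its converse are new.

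The encoding combines reconciliation and privacy amplification (Bennett et al., 1988). Indexing by subsets follows coded computing (Li et al., 2018). The study of shared oracle calls goes back to Impagliazzo & Rudich (1989). Januzelli et al. (2025) apply information inequalities to garbling with a random oracle, and Hoover et al. (2026) prove random-oracle communication bounds for multiparty computation through private information retrieval.

## 2 Problem Setting

There are $M$ users, a server and $N$ helpers. User $i$ holds $x_i\in\mathbb F_q^d$, which has $b=d\log_2q$ bits. The server wants $\sum_{i\in\mathcal S}x_i$ for a buffer $\mathcal S$ of $K\ge2$ users. We first treat the helpers as a separate committee, as in OPA and DisAgg.

Symmetric cryptography is modeled by a random oracle $\mathcal O:\{0,1\}^*\to\{0,1\}^\lambda$. We fix $N,T,D,K,q$ with $T+D<N$, write $U=N-D$, and let $\lambda\to\infty$. The numbers $d$ and $M$ are any polynomially bounded functions of $\lambda$ with $b/\lambda\to\infty$ and $M\to\infty$. Channels are private. All protocol algorithms are randomized, run in polynomial time and may call $\mathcal O$ adaptively.

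A *one-shot protocol* has three steps.

1. **Setup.** A trusted algorithm gives correlated keys to all parties. It makes $o(b/\lambda)$ oracle calls, and each user's key has $o(b)$ bits. This idealizes key agreement and the secret sharing of seeds.
2. **Encoding.** From its key and $x_i$, user $i$ computes a message $c_i$ for the server and a message $m_{ij}$ for each helper $j$.
3. **Recovery.** Given $\mathcal S$ and $(c_i)_{i\in\mathcal S}$, the server sends each helper an arbitrary request. Helper $j$ computes one reply $y_j$ from its key, the request and $(m_{ij})_{i\in\mathcal S}$. The server then decodes.

We impose the following requirements.

- **Threat model and privacy guarantee.** The parties are honest but curious. The server colludes with up to $T$ helpers and any set of users. It sees all $N$ replies, since a dropped helper may only be late. Take two input assignments that agree on the colluding users and have the same sum over $\mathcal S$. An unbounded distinguisher making polynomially many oracle calls must have negligible advantage between the resulting views, uniformly over these choices.
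- **Dropout-resiliency guarantee.** Any $U$ replies give the correct sum, except with negligible probability.
- **Applicability to asynchronous FL.** Setup and encoding do not depend on $\mathcal S$, and both guarantees hold for every buffer.

A tuple $(C,R,Q,W)$ is *achievable* if some protocol always meets these bounds:

| Cost | Bound |
|---|---|
| Length of $c_i$ | $(C+o(1))\,b$ |
| Total length of $m_{i1},\dots,m_{iN}$ | $(R+o(1))\,b$ |
| Oracle calls of one user | $(Q+o(1))\,b/\lambda$ |
| Oracle calls of all helpers for one buffer | $(W+o(1))\,Kb/\lambda$ |

Thus $Q$ and $W$ count pseudorandom bits per input bit. We call $C+R$ the *upload*.

**Goal.** We seek the set of all achievable tuples.

## 3 Overview of Baseline Protocols

**LightSecAgg.** A user sends its masked update to the server. It cuts the mask into $U-T$ pieces, appends $T$ random pieces, and sends each helper one coded combination. Helpers add up their combinations over the buffer. The cost is $(1,\frac N{U-T},0,0)$, and each reply has $d/(U-T)$ symbols.

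**Shares from seeds.** If the update is shared directly, $T$ of its $N$ shares can be generated from seeds. The upload falls to $(N-T)/(U-T)$.

**Pseudorandom secret sharing.** With one seed for every set of $D+1$ helpers, every seed survives and no redundancy is sent. The number of seeds is $\binom N{D+1}$.

## 4 CodedSeedAgg Protocol

We begin with an example with $N=4$, $T=1$ and $D=2$. Recall that every square submatrix of a Cauchy matrix is invertible.

A user shares a seed with each of the six pairs of helpers. For each block $x$ of two model symbols, it expands the seeds into six symbols $z=(z_{12},\dots,z_{34})$. It uploads the three symbols $\mathbf A(x,z)$, where $\mathbf A$ is a $3\times8$ Cauchy matrix. Each helper replies with the buffer sums of its three symbols.

If two helpers drop, only their common symbol is lost. The server solves three equations for that symbol and the two aggregate model symbols. A colluding helper misses three symbols of $z$, which make the upload uniform. The upload is $3/2$, against $5$ for LightSecAgg and $3$ for shares from seeds.

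### 4.1 General Description of CodedSeedAgg

Choose a group size $g$ and one of two settings of the integers $(s,r,\ell)$:

- *Server routing*, for $1\le g\le D+1$: take $s=\binom{N-T}g$, $r=0$, $\ell=1$.
- *Helper routing*, for $0\le g\le D+1$: take $s=0$, $r=\binom{N-T}g$, $\ell=T$.

Both settings satisfy the first identity below, and the second defines the block length $k>0$:

$$s+Tr=\binom{N-T}g\ell,\qquad k=s+Ur-\binom Dg\ell. \tag{1}$$

Let $\mathbf A$ be a Cauchy matrix with $s+Nr$ rows and $k+\binom Ng\ell$ columns, over a sufficiently large extension $\mathbb F$ of $\mathbb F_q$. We pack each update linearly into blocks in $\mathbb F^k$ and describe one block.

**Offline sharing of seeds.** For each $g$-subset $G\subseteq[N]$, user $i$ and the helpers in $G$ receive a common random $\lambda$-bit seed. Calling the oracle on this seed, the update number and a counter yields $z_{i,G}\in\mathbb F^\ell$. For $g=0$, the user draws $z_{i,\emptyset}$ from private coins.

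**Encoding and uploading of local models.** The user computes $\mathbf A(x_i,z_i)$, where $z_i=(z_{i,G})_G$. It sends the first $s$ coordinates to the server and a separate set of $r$ coordinates to each helper.

**One-shot aggregate recovery.** Helper $j$ returns $\sum_{i\in\mathcal S}m_{ij}$, together with $\sum_{i\in\mathcal S}z_{i,G}$ for every $G\ni j$. The server solves a linear system. Staleness weights in $\mathbb F_q$ are handled by weighting these sums.

### 4.2 Extension to Short Replies

The replies above grow with $g$. To shorten them, we run packed pseudorandom secret sharing inside small committees, in the manner of Bracha (1987). Fix integers $0\le t_0<u_0\le n$ and put $h=u_0-t_0$. Choose distinct points $a_1,\dots,a_n,a'_1,\dots,a'_h\in\mathbb F$.

A *committee* is a tuple $B\in[N]^n$, assigning a helper to each of $n$ seats. There are $F=N^n$ committees. For every $B$ and every set $J$ of $u_0-1$ seats, user $i$ shares a seed with the helpers seated outside $J$. It yields a symbol $z_{i,B,J}$. Define

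$$f_{i,B}(X)=\sum_J z_{i,B,J}\prod_{v\in J}(X-a_v).$$

The helper in seat $v$ can compute $f_{i,B}(a_v)$, because the terms with $v\in J$ vanish there. For each seat it holds, it replies with the sum of this value over the buffer.

Let $\zeta_i$ list the $Fh$ values $f_{i,B}(a'_u)$. For an integer $F_0<F/2$, use blocks of length $k=(F-2F_0)h$. The user uploads $\mathbf A(x_i,\zeta_i)$, where $\mathbf A$ is now a Cauchy matrix with $s=(F-F_0)h$ rows.

## 5 Theoretical Analysis

### 5.1 Theoretical Guarantees

For $0\le g\le N-T$, define

$$p_g=\frac{\binom Dg}{\binom{N-T}g},\qquad w_g=\frac{\binom Ng}{\binom{N-T}g}\ \ (g\ge1),\qquad w_0=0.$$

Here $p_g$ is the largest fraction of colluder-free groups that dropouts can erase. Set

$$\mathsf{Srv}_g=\frac{(1,\;0,\;w_g,\;gw_g)}{1-p_g}\ \ (g\ge1),\qquad 
\mathsf{Hlp}_g=\frac{(0,\;N,\;Tw_g,\;Tgw_g)}{U-Tp_g}.$$

Let $\mathcal R(N,T,D)$ consist of the tuples that are coordinatewise at least some convex combination of

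$$\mathsf{Srv}_1,\dots,\mathsf{Srv}_{D+1},\ \mathsf{Hlp}_0,\dots,\mathsf{Hlp}_{D+1}.$$

**Theorem 1.** For all $T+D<N$ and $K\ge2$, the set of achievable tuples is exactly $\mathcal R(N,T,D)$.

The proof is in Appendix A. The converse allows any polynomial reply length and server work. Write $L^*(Q)$ for the least upload achievable with user work $Q$.

**Corollary 1.**

1. For $D\ge1$, we have $L^*(Q)=1$ if and only if $Q\ge w_{D+1}$. Moreover, $w_{D+1}\ge e^{T(D+1)/N}$.
2. Let $N\to\infty$ with $T/N\to\tau>0$, $D/N\to\delta>0$ and $\tau+\delta<1$. As $Q$ grows, the lower and upper limits of $L^*(Q)-1$ are both
$$\Theta(Q^{-\alpha}),\qquad \alpha=\frac{\ln\delta}{\ln(1-\tau)}-1.$$
3. For $T=N/2$, $D=N/2-1$ and $0\le Q\le2^N$, with absolute constants,
$$L^*(Q)=\Theta\!\left(\frac N{\log(2+Q/N)}\right).$$

Part 3 concerns the thresholds that So et al. name in their design goal. LightSecAgg has upload $N+1$ there. Away from this boundary, constant work suffices to bring both upload and replies close to optimal.

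**Theorem 2.**

1. In every protocol achieving a finite tuple, the maximum reply length is at least $(1-o(1))\,b/(U-T)$.
2. Fix $\tau,\delta,\varepsilon>0$ with $\tau+\delta<1$. For all $N$ with $T=\tau N$ and $D=\delta N$, some protocol has $R=0$, $C\le1+\varepsilon$, and replies of at most $(1+\varepsilon+o(1))\,b/(U-T)$ bits. Its $Q$ and $W$ are bounded independently of $N$.

The next result treats a bounded population, where masking against the other users becomes affordable.

**Theorem 3.** In both settings below, $\mathcal R(N,T,D)$ remains achievable. The outer bounds hold whenever $\eta<1$.

1. If $M>K$ is fixed, every achievable tuple lies in $(1-\eta)\,\mathcal R(N,T,D)$, where $\eta=Q\frac{K-1}{M-1}$.
2. Suppose the $N$ users are also the helpers, at most $T\ge1$ of them collude, and $D\ge1$. Messages to oneself are free. Every achievable tuple lies in $(1-\eta)\,\mathcal R(N-1,T,D-1)$, where
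$$\eta=Q\,\frac{K-1}{eT}+\Big(\frac T{N-1}\Big)^{K-1}.$$

**Remark 1.** Some dependence on the population is necessary. With $Q=M$, a user can apply SecAgg masks against everyone, treating all unbuffered users as dropped.

**Remark 2.** A second recovery round removes the exponential cost. Give each helper one fresh seed, and Shamir-share all seeds with threshold $T+1$. Upload $x_i+\mathbf Az_i$ for a $(U-T)\times N$ Cauchy matrix $\mathbf A$. Helpers first return their sums, and the survivors then open the seeds of the silent helpers. At least $U-T$ seeds stay hidden, so the shift argument of Appendix A applies. This gives upload $1$ with $Q=W=N/(U-T)$. The exponential bound therefore comes from requiring asynchrony and one-shot recovery together.

### 5.2 Complexity Analysis of CodedSeedAgg

**Storage cost.** A user holds $\binom Ng$ seeds, reusable across updates. Under server routing, helpers store no model-length data between recoveries.

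**Communication load during recovery.** In Section 4.1, the replies total $(R+W)d$ symbols per buffer, independently of $K$. Larger groups therefore reduce total traffic only when the buffer is large enough. Section 4.2 avoids this growth, at the price of more seeds and a larger constant in the work.

**Table 1.** Rates for $N=200$, $T=100$, $D=20$, computed from the formulas. The first two rows have information-theoretic privacy, and the others rely on the PRG.

| Protocol | Upload | $Q$ | $W$ | Seeds per user |
|---|---|---|---|---|
| LightSecAgg | 3.5 | 0 | 0 | 0 |
| $\mathsf{Hlp}_0$ | 2.5 | 0 | 0 | 0 |
| $\mathsf{Srv}_1$ | 1.25 | 2.5 | 2.5 | 200 |
| $\mathsf{Srv}_2$ | 1.04 | 4.18 | 8.36 | 19,900 |
| $\mathsf{Srv}_3$ | 1.007 | 8.18 | 24.5 | 1,313,400 |
| $\mathsf{Srv}_{21}$ | 1 | $6.8\times10^6$ | $1.4\times10^8$ | $\binom{200}{21}$ |

## 6 Conclusion and Future Works

We determined the tradeoff between communication and pseudorandom work in one-shot asynchronous secure aggregation. Seeds shared with groups, followed by one erasure code, attain all of it.

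The rates are limits as $\lambda\to\infty$ for each fixed $N$, and Corollary 1 describes how these limits depend on $N$. We do not prove a black-box separation when $N$ and $Q$ grow polynomially with $\lambda$. That regime remains open, as do the exact region for bounded populations and the exact tradeoff with reply length as a fifth cost.

## References

- Bell, Bonawitz, Gascón, Lepoint, Raykova. Secure single-server aggregation with (poly)logarithmic overhead. CCS, 2020.
- Benhamouda, Boyle, Gilboa, Halevi, Ishai, Nof. Generalized pseudorandom secret sharing and efficient straggler-resilient secure computation. TCC, 2021.
- Bennett, Brassard, Robert. Privacy amplification by public discussion. SIAM J. Comput., 1988.
- Bitzer, Egger, Liu, Wachter-Zeh. Post-quantum secure aggregation via code-based homomorphic encryption. arXiv:2601.13031, 2026.
- Bonawitz et al. Practical secure aggregation for privacy-preserving machine learning. CCS, 2017.
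- Bracha. An O(log n) expected rounds randomized Byzantine generals protocol. J. ACM, 1987.
- Chou. Quantifying the cost of privately storing data in distributed storage systems. arXiv:2207.13681, 2022.
- Chung, Graham, Frankl, Shearer. Some intersection theorems for ordered sets and graphs. J. Combin. Theory A, 1986.
- Cramer, Damgård, Ishai. Share conversion, pseudorandom secret-sharing and applications to secure computation. TCC, 2005.
- Gilboa, Ishai. Compressing cryptographic resources. CRYPTO, 1999.
- Han. Nonnegative entropy measures of multivariate symmetric correlations. Information and Control, 1978.
- Hoover, Persiano, Yeo. On the (quantum) communication complexity of secure MPC from a random oracle. arXiv:2611.04052, 2026.
- Impagliazzo, Rudich. Limits on the provable consequences of one-way permutations. STOC, 1989.
- Januzelli, Rosulek, Roy. Lower bounds for garbled circuits from Shannon-type information inequalities. CRYPTO, 2025.
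- Kadhe, Rajaraman, Koyluoglu, Ramchandran. FastSecAgg: Scalable secure aggregation for privacy-preserving federated learning. arXiv:2009.11248, 2020.
- Karthikeyan, Polychroniadou. OPA: One-shot private aggregation with single client interaction and its applications to federated learning. arXiv:2410.22303, 2024.
- Li, Maddah-Ali, Yu, Avestimehr. A fundamental tradeoff between computation and communication in distributed computing. IEEE Trans. Inf. Theory, 2018.
- Mehmood et al. DisAgg: Distributed aggregators for efficient secure aggregation in federated learning. arXiv:2605.13708, 2026.
- Nguyen et al. Federated learning with buffered asynchronous aggregation. AISTATS, 2022.
- So, He, Yang, Li, Yu, Ali, Guler, Avestimehr. LightSecAgg: a lightweight and versatile design for secure aggregation in federated learning. MLSys, 2022.
- Wan et al. Information theoretic secure aggregation with uncoded groupwise keys. arXiv:2204.11364, 2022.
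- Yi, Zhu, Wan, Tang. The capacity of information-theoretic secure aggregation in federated learning. arXiv:2606.07277, 2026.
- Zhao, Sun. Information theoretic secure aggregation with user dropouts. IEEE Trans. Inf. Theory, 2022.
- Zhu, Wan, Caire. Fundamental limits of information-theoretic secure aggregation with user dropouts in federated learning. arXiv:2610.25743, 2026.

# Appendix

Throughout, $\mathcal T$ and $\mathcal U$ are sets of $T$ and $U$ helpers.

## A Proof of Theorem 1

**(Dropout-resiliency guarantee)** Let $(\bar x,\bar z)=\sum_{i\in\mathcal S}(x_i,z_i)$. With the replies of $\mathcal U$, the server knows $s+Ur$ coordinates of $\mathbf A(\bar x,\bar z)$. It also knows $\bar z_G$ for every $G$ meeting $\mathcal U$. By (1), there remain $k+\binom Dg\ell=s+Ur$ unknowns. Their coefficients form a square submatrix of $\mathbf A$, so the server recovers $\bar x$.

**(Privacy guarantee)** Call $z_{i,G}$ *hidden* if user $i$ is honest and $G\cap\mathcal T=\emptyset$. Replace the hidden symbols by independent uniform ones. This changes a distinguisher's advantage negligibly, since seeds collide or are guessed with negligible probability. The conversion from bits to field symbols has error at most $2^{-\lambda}$ per seed if $\lambda$ extra bits are read.

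The coalition receives $s+Tr$ coordinates of $\mathbf A(x_i,z_i)$. By (1), this equals the number of hidden positions. Hence there is a linear map $\Lambda$, with values supported on those positions, such that $\mathbf A(u,\Lambda u)$ vanishes on the received coordinates for every $u$.

We now use a *shift argument*. Let two admissible input assignments differ by $(u_i)$. Then $\sum_{\mathcal S}u_i=0$, and $u_i=0$ for colluding users. Replace $(x_i,z_i)$ by $(x_i+u_i,z_i+\Lambda u_i)$. This preserves the distribution of the hidden symbols and every user message that the coalition receives. It also preserves $(\bar x,\bar z)$, and hence all replies. The two views are therefore identically distributed.

**(Costs)** For $g\ge1$, the tuple is $\frac1k\big(s,\,Nr,\,\binom Ng\ell,\,g\binom Ng\ell\big)$. For $g=0$, its last two entries are zero. Substitution gives $\mathsf{Srv}_g$ and $\mathsf{Hlp}_g$. Splitting the update among independent instances gives all convex combinations.

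**(Converse)** We use the following reduction, proved in Appendix B.

**Lemma 1.** Take a protocol achieving $(C,R,Q,W)$, with independent uniform inputs. Fix $\mathcal S$ and $i\in\mathcal S$, and write $x,c,m_j$ for $x_i,c_i,m_{ij}$. There exist a random variable $\Pi$ and strings $Z_*$, $(Z_G)_{G\subseteq[N]}$, with lengths determined by $\Pi$, that have the properties below. Let $\kappa_G$ be the expected length of $Z_G$, and put

$$V_{\mathcal A}=\big(\Pi,\ Z_*,\ (Z_G)_{G\cap\mathcal A\ne\emptyset}\big).$$

- **(a)** The messages $c,m_1,\dots,m_N$ are functions of $x,\Pi,Z_*,(Z_G)_G$.
- **(b)** $H(x\mid\Pi,Z_*,(Z_G)_G)\ge b-o(b)$, and $H(Z_G\mid x,\Pi,Z_*,(Z_{G'})_{G'\ne G})\ge\kappa_G-o(b)$.
- **(c)** $H(x\mid c,m_{\mathcal U},V_{\mathcal U})=o(b)$.
- **(d)** $H(x\mid c,m_{\mathcal T},V_{\mathcal T})\ge(1-\eta_{\mathcal T})b-o(b)$, for numbers $\eta_{\mathcal T}\ge0$.
- **(e)** $H(y_{\mathcal U\setminus\mathcal T})\ge(1-\eta_{\mathcal T})b-o(b)$ whenever $\mathcal T\subset\mathcal U$.
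- **(f)** On average over uniform $(\mathcal S,i,\mathcal T)$,
$$\sum_{G\ne\emptyset}\kappa_G\le Qb+o(b),\qquad \sum_G|G|\kappa_G\le Wb+o(b),\qquad \eta_{\mathcal T}\le Q\tfrac{K-1}{M-1}+o(1).$$

The error terms are uniform in $\mathcal S$ and $i$.

*Step 1: the contribution of each key.* Fix a total order on the subsets of $[N]$. Put $Y_{\mathcal T}=(c,m_{\mathcal T})$. For $G$ disjoint from $\mathcal T$, define

$$\Gamma_G=\big(x,V_{\mathcal T},(Z_{G'})_{G'<G}\big),\qquad \beta_{\mathcal T,G}=I(Y_{\mathcal T};Z_G\mid\Gamma_G)\le\kappa_G.$$

Let $\mathcal U\supset\mathcal T$. By (d), we have $I(x;Y_{\mathcal T}\mid V_{\mathcal T})\le\eta_{\mathcal T}b+o(b)$. Together with (a) and the chain rule, this gives

$$\sum_{G\cap\mathcal T=\emptyset}\beta_{\mathcal T,G}=H(Y_{\mathcal T}\mid x,V_{\mathcal T})\ge H(Y_{\mathcal T}\mid V_{\mathcal U})-\eta_{\mathcal T}b-o(b). \tag{2}$$

*Step 2: erased keys cost communication.* This step follows the proof of Shearer's inequality (Chung et al., 1986). For $G$ disjoint from $\mathcal U$, property (b) gives

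$$I(Y_{\mathcal T};Z_G\mid\Gamma_G,V_{\mathcal U})\ge\kappa_G-o(b)-H(Z_G\mid Y_{\mathcal T},\Gamma_G)\ge\beta_{\mathcal T,G}-o(b).$$

Over these $G$, the left sides sum to $H(Y_{\mathcal T}\mid x,V_{\mathcal U})$, which is at most $H(c,m_{\mathcal U}\mid x,V_{\mathcal U})$. Also, (b) and (c) give $I(x;c,m_{\mathcal U}\mid V_{\mathcal U})\ge b-o(b)$. Adding,

$$H(c,m_{\mathcal U}\mid V_{\mathcal U})\ge b+\sum_{G\cap\mathcal U=\emptyset}\beta_{\mathcal T,G}-o(b). \tag{3}$$

*Step 3: averaging.* Let $\mathbb E$ average over uniform $\mathcal S$, $i\in\mathcal S$ and $\mathcal T\subset\mathcal U$. Define

$$C'=\frac{\mathbb E\,H(c\mid V_{\mathcal U})}b,\qquad r'=\frac{\mathbb E\,H(m_{\mathcal U}\mid c,V_{\mathcal U})}{Ub},\qquad \mu_g=\frac1b\,\mathbb E\!\!\sum_{\substack{|G|=g\\G\cap\mathcal T=\emptyset}}\!\!\beta_{\mathcal T,G}.$$

Han's inequality (Han, 1978) says that a uniform $T$-subset of $U$ random variables has, on average, at least a $T/U$ fraction of their joint entropy. Applied conditionally on $(c,V_{\mathcal U})$, it gives $\mathbb E\,H(Y_{\mathcal T}\mid V_{\mathcal U})\ge(C'+Tr')b$.

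Given $\mathcal T$, a $g$-set disjoint from it is also disjoint from $\mathcal U$ with probability $p_g$. For $g\ge1$, a fixed $g$-set is disjoint from $\mathcal T$ with probability $1/w_g$, so $w_g\mu_g\le\mathbb E\sum_{|G|=g}\kappa_G/b$. Finally, the entropy of a message exceeds its expected length by at most $O(\log\lambda)$.

All these normalized quantities are bounded. Pass to a subsequence of $\lambda$ on which they converge, and let $\eta$ be the limit of $\mathbb E\,\eta_{\mathcal T}$. From (2), (3) and (f),

$$C'+Tr'\le\eta+\sum_g\mu_g,\qquad C'+Ur'\ge1+\sum_gp_g\mu_g, \tag{4}$$

$$\Big(C',\ Nr',\ \sum_gw_g\mu_g,\ \sum_ggw_g\mu_g\Big)\le(C,R,Q,W). \tag{5}$$

Here $\eta=0$ because $M\to\infty$. We allow any $\eta<1$ in the last step, for use in Theorem 3.

*Step 4: the convex hull.* Add $\eta$ to $\mu_0$, and then scale all $\mu_g$ down until $\sum_g\mu_g=C'+Tr'$. Since $w_0=0$, (5) still holds. Since $p_0=1$, the second inequality in (4) holds with $1-\eta$ in place of $1$. Write $\mu_g=\theta_g(C'+Tr')$ for a probability vector $\theta$. That inequality becomes

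$$\sum_g\theta_g\big[C'(1-p_g)+r'(U-Tp_g)\big]\ge1-\eta.$$

Give $\mathsf{Srv}_g$ the weight $\theta_gC'(1-p_g)$ for $g\ge1$. Give $\mathsf{Hlp}_g$ the weight $\theta_gr'(U-Tp_g)$ for $g\ge0$. The weights total at least $1-\eta$, and the weighted sum is at most the left side of (5).

For $g\ge D+1$, we have $p_g=0$ and $w_g$ is nondecreasing. So indices above $D+1$ can be replaced by $D+1$ without increasing any coordinate. Therefore $(C,R,Q,W)\in(1-\eta)\,\mathcal R(N,T,D)$. ∎

## B Proof of Lemma 1

**The experiment.** All users compute encodings, but only those in $\mathcal S$ send them. All helpers reply, and the server runs its decoder once for every $\mathcal U$. We may assume that user $i$ never repeats a call. Let $\nu=(Q+o(1))b/\lambda$ bound its number of calls, and let $\omega$ be its coins.

Let $\Omega$ consist of an auxiliary random oracle $\mathcal O'$, the other users' inputs, and all coins except $\omega$. Draw independent uniform $\xi_1,\dots,\xi_\nu\in\{0,1\}^\lambda$. Then $X=(x,\omega,\xi)$ is uniform and independent of $\Omega$.

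Run the setup with $\mathcal O'$, and then run user $i$. If the setup already made the user's $t$-th call, answer it with $\mathcal O'$. Otherwise answer with $\xi_t$, and call the queried string *point $t$*. Let $\mathcal O$ be $\mathcal O'$ with its value at each point $t$ replaced by $\xi_t$. Run everything else with $\mathcal O$. This is lazy sampling, so the execution has its real distribution.

**The pattern.** Divide the rest of the execution into the following processes:

1. the encodings of $\mathcal S\setminus\{i\}$, run in sequence;
2. the encodings of the users outside $\mathcal S$, run in sequence;
3. the server's computation of its requests;
4. one process for each helper;
5. one process for each decoder run.

Their number does not depend on $\lambda$. Let $\Pi$ record the key of user $i$, and the indices and answers of its calls that the setup also made. For every process and every $t$, let it also record the position of that process's first call to point $t$, or zero if there is none. Each position takes $O(\log\lambda)$ bits, so

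$$H(\Pi)\le o(b)+o(b/\lambda)\cdot O(\lambda)+O(\nu\log\lambda)=o(b).$$

Call $t$ *exposed* if a process of type 1, 3 or 5 calls point $t$. Let $Z_*$ concatenate the exposed $\xi_t$. Let $Z_G$ concatenate the unexposed $\xi_t$ for which the set of helpers calling point $t$ is exactly $G$. Put $\omega$ and the unused $\xi_t$ into $Z_\emptyset$. Given $\Pi$, the tuple $(x,Z_*,(Z_G)_G)$ is a rearrangement of $X$.

**Parts (a) and (b).** The pair $(X,\Pi)$ determines the user's input, key, coins and oracle answers. This proves (a).

Next, $H(X\mid\Pi)\ge H(X)-H(\Pi)$. Counting $x$ as length $b$, the expected lengths of the pieces $x,Z_*,Z_G$ sum to $H(X)$. Given $\Pi$, each piece has entropy at most its expected length. Hence each piece, given $\Pi$ and all the other pieces, has entropy at least its expected length minus $H(\Pi)$. This proves (b).

We also record a consequence of the independence of $X$ and $\Omega$. If $Y$ is a function of $(X,\Pi)$ that includes $\Pi$, then

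$$H(x\mid Y)-H(x\mid Y,\Omega)\le I(X;\Omega\mid\Pi)\le H(\Pi)=o(b). \tag{6}$$

**Part (c).** Given $(c,m_{\mathcal U},V_{\mathcal U},\Omega)$, rerun the setup. Then replay process 1, process 3, the helpers in $\mathcal U$, and the decoder for $\mathcal U$.

Within a process, answer repeated calls as before. Answer a new call with $\xi_t$ if $\Pi$ marks its position as point $t$, and with $\mathcal O'$ otherwise. Every $\xi_t$ needed lies in $V_{\mathcal U}$, so the replay is exact.

Subtracting the other buffered inputs from the decoder's output gives $x$, except with negligible probability. Fano's inequality gives $H(x\mid c,m_{\mathcal U},V_{\mathcal U},\Omega)=o(b)$, and (6) removes $\Omega$.

**Part (d).** Consider the coalition of the server, $\mathcal T$, and the users outside $\mathcal S$. It sees all replies. It can therefore run the processes of types 2, 3 and 5, as well as those of its own helpers, using polynomially many calls. Let $\mathsf{View}$ be its view together with the resulting sequences of oracle answers.

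Any change in $x$ can be cancelled in the sum by shifting the uniform input of another buffered user. By privacy, the conditional laws of $\mathsf{View}$ given any two values of $x$ are within negligible statistical distance $\epsilon$. So, on average over $\mathsf{View}$, the conditional law of $x$ is within $\epsilon$ of uniform. Coupling it with a uniform variable and applying Fano's inequality gives

$$H(x\mid\mathsf{View})\ge b-\epsilon b-1.$$

Let $\mathcal J$ index the points called by process 1 but not by process 2. It is determined by $\Pi$. Every other $\xi_t$ in $V_{\mathcal T}$ appears in $\mathsf{View}$, at a position recorded by $\Pi$. Thus $(c,m_{\mathcal T},V_{\mathcal T})$ is a function of $(\mathsf{View},\Pi,\xi_{\mathcal J})$. Since $H(\Pi,\xi_{\mathcal J})\le o(b)+\lambda\,\mathbb E|\mathcal J|$, part (d) holds with $\eta_{\mathcal T}=\lambda\,\mathbb E|\mathcal J|/b$.

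**Part (e).** From $(c,m_{\mathcal T},V_{\mathcal T},\Omega)$, we can replay processes 1 and 3 and the helpers in $\mathcal T$. Given $y_{\mathcal U\setminus\mathcal T}$ as well, we can replay the decoder. Hence

$$H(x\mid c,m_{\mathcal T},V_{\mathcal T},\Omega)\le H(y_{\mathcal U\setminus\mathcal T})+o(b).$$

Now apply (6) and (d).

**Part (f).** The strings $Z_G$ with $G\ne\emptyset$ have total length at most $\nu\lambda$. This gives the first bound.

The quantity $\sum_G|G|\,|Z_G|/\lambda$ counts pairs consisting of a helper and a string that it calls. Each counted string is called by user $i$ and by no other buffered user. In a real execution, the sets of pairs for different $i\in\mathcal S$ are therefore disjoint. Averaging over $i$ gives the second bound.

Finally, the encodings do not depend on $\mathcal S$. A point is in $\mathcal J$ only if some other user calls it and all such users lie in $\mathcal S$. For a uniform buffer containing $i$, this has probability at most $(K-1)/(M-1)$. Summing over at most $\nu$ points gives the third bound. ∎

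## C Proof of Corollary 1

The excess upload of $\mathsf{Srv}_g$ is $p_g/(1-p_g)$, and that of $\mathsf{Hlp}_g$ is at least $D/U$. In a convex combination with user work at most $Q$, the points with work above $2Q$ have total weight at most $1/2$.

**Part 1.** Among the points defining $\mathcal R$, only $\mathsf{Srv}_{D+1}$ has upload $1$. Its user work is

$$w_{D+1}=\prod_{v=0}^{D}\frac{N-v}{N-T-v}\ge(1-T/N)^{-(D+1)}\ge e^{T(D+1)/N}.$$

**Part 2.** Put $\rho=\delta/(1-\tau)=(1-\tau)^\alpha<1$. For fixed $g\ge1$, we have $p_g\to\rho^g$ and $w_g\to(1-\tau)^{-g}$.

For the upper bound, take the largest $g$ with $(1-\tau)^{-g}<(1-\rho)Q$. For large $Q$ we have $g\ge1$. In the limit, $\mathsf{Srv}_g$ has work below $Q$ and excess $\rho^g/(1-\rho^g)=O(Q^{-\alpha})$.

For the lower bound, take the least $g_0$ with $(1-\tau)^{-g_0}>2Q$. For large $N$, every $\mathsf{Srv}_g$ with $g\ge g_0$ has work above $2Q$. Every other point has excess at least $\min(p_{g_0},D/U)$. Thus $L^*(Q)-1\ge\frac12\min(p_{g_0},D/U)$, whose limit is $\Omega(Q^{-\alpha})$.

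**Part 3.** Here $p_g=1-2g/N$. The upload and user work are $\big(\frac N{2g},\frac{Nw_g}{2g}\big)$ for $\mathsf{Srv}_g$, and $\big(\frac N{g+1},\frac{Nw_g}{2(g+1)}\big)$ for $\mathsf{Hlp}_g$.

The factors $(N-v)/(N/2-v)$ of $w_g$ are increasing and at least $2$. The product of all $N/2$ of them is $\binom N{N/2}\le4^{N/2}$. Hence $2^g\le w_g\le4^g$ for $g\ge1$.

For the upper bound, use $\mathsf{Hlp}_0$ if $Q<4N$. Otherwise use $\mathsf{Srv}_g$ with $g=\lfloor\log_4(Q/N)\rfloor\le N/2$.

For the lower bound, a point of index $g\ge1$ has work at least $N2^g/(2g+2)\ge N2^{g/2}/4$. This exceeds $2Q$ when $g>g_0=2\log_2(2+8Q/N)$. The remaining points have upload at least $N/(2g_0+2)$. So $L^*(Q)\ge N/(4g_0+4)$. ∎

## D Proof of Theorem 2

Part 1 follows from Lemma 1(e) and (f), since $y_{\mathcal U\setminus\mathcal T}$ consists of $U-T$ replies.

For part 2, use Section 4.2 with a small $\gamma>0$, a large $n$, and

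$$t_0=\lceil(\tau+\gamma)n\rceil,\quad u_0=\lfloor(1-\delta-\gamma)n\rfloor,\quad \varphi=e^{-2\gamma^2n},\quad F_0=\lfloor\varphi F\rfloor.$$

By Hoeffding's inequality, a binomial variable with $n$ trials deviates from its mean by $\gamma n$ in a given direction with probability at most $\varphi$. So for every $\mathcal U$, at most $F_0$ committees have fewer than $u_0$ surviving seats. For every $\mathcal T$, at most $F_0$ have more than $t_0$ colluding seats.

**(Dropout-resiliency guarantee)** Each $f_{i,B}$ has degree below $u_0$. The server interpolates $\sum_{\mathcal S}f_{i,B}$ for all but at most $F_0$ committees. At most $k+F_0h=s$ unknowns remain in its $s$ equations, and the corresponding columns of $\mathbf A$ are independent.

**(Privacy guarantee)** Consider a committee whose set $I$ of colluding seats has size at most $t_0$. The symbols with $J\supseteq I$ are hidden. Choose $I'\supseteq I$ of size $u_0$. The products indexed by $J=I'\setminus\{v\}$, for $v\in I'\setminus I$, are multiples of Lagrange basis polynomials. They span all polynomials of degree below $u_0$ that vanish at the points of $I$. Since $|I|+h\le u_0$, such polynomials take arbitrary values at $a'_1,\dots,a'_h$.

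Thus $s=(F-F_0)h$ coordinates of $\zeta_i$ can be shifted arbitrarily through hidden symbols, leaving the other coordinates fixed. Their columns in $\mathbf A$ form an invertible matrix. This supplies the map $\Lambda$ of Appendix A. The replies depend only on $\bar z$, so the shift argument proves privacy.

**(Costs)** We have $R=0$, $C\le\frac{1-\varphi}{1-2\varphi}$, $Q\le\frac{2^n}{1-2\varphi}$ and $W\le nQ$. Each helper holds $nF/N$ seats. Its reply rate is therefore at most

$$\frac n{Nh(1-2\varphi)},\qquad\text{where } h\ge(1-\tau-\delta-2\gamma)n-2.$$

Since $U-T=(1-\tau-\delta)N$, it suffices to take $\gamma$ small and then $n$ large, depending only on $\tau,\delta,\varepsilon$. ∎

## E Proof of Theorem 3

CodedSeedAgg tolerates any set of colluding users and any population size, so achievability is unchanged. Part 1 is the converse of Appendix A with the bound on $\eta$ from Lemma 1(f).

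For part 2, use a schedule in which the unbuffered users have not yet started. Their encodings in Appendix B are then auxiliary runs, which a coalition can perform for its own members.

After fixing $i$, always count user $i$ as dropped during recovery. This leaves the helpers $[N]\setminus\{i\}$, with $D-1$ dropouts and the same $U$. A buffered helper may use its own encoding state, which is available once process 1 has been replayed. Hence (a), (b), (c) and the first two bounds of (f) hold as before.

Replace process 2 by one process for each $\mathcal T\subseteq[N]\setminus\{i\}$, running the encodings of the members of $\mathcal T$. In (d), the coalition is now the server and $\mathcal T$ alone.

If $\mathcal S\setminus\{i\}\subseteq\mathcal T$, take $\eta_{\mathcal T}=1$, so that (d) is trivial. This case has probability at most $(T/(N-1))^{K-1}$.

Otherwise there is a second honest buffered user, and the proof of (d) applies. The set $\mathcal J$ now indexes the points called by process 1 and by no encoding of a member of $\mathcal T$. Given $i$, the sets $\mathcal S$ and $\mathcal T$ are independent of each other and of the encodings. A point called by the encodings of $v\ge1$ other users thus lies in $\mathcal J$ with probability at most

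$$v\,\frac{K-1}{N-1}\;e^{-vT/(N-1)}\le\frac{K-1}{eT}.$$

So the average of $\eta_{\mathcal T}$ is at most the stated $\eta$, up to $o(1)$. Steps 1–4 of Appendix A, with parameters $(N-1,T,D-1)$, complete the proof. ∎
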